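# On the rate lost by the greedy algorithm in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Greedy algorithm; Reduced basis method; Kolmogorov widths; Type and cotype; Banach–Mazur distance

**Abstract.** For an infinite dimensional real Banach space $X$, let $\lambda(X)$ be the infimum of those $\lambda\ge0$ for which Kolmogorov widths $O(n^{-\alpha})$ imply a greedy error $O(n^{\lambda-\alpha})$, for all $\alpha>0$ and all compact sets in $X$. It is known that $\lambda(X)\le\mu(X)$, where $\mu(X)$ is the growth exponent of the distance from $n$-dimensional subspaces of $X$ to $\ell_2^n$. We prove a converse in every such space: $\lambda(X)\ge\max(\frac1{p_X}-\frac12,\frac12-\frac1{q_X})\ge\frac12\mu(X)$, where $p_X,q_X$ are the type and cotype indices. This determines $\lambda$ for all Banach lattices. We then find all possible values of $(p_X,q_X,\lambda(X),\mu(X))$ for uniformly convex spaces. In one such space the algorithm loses the full exponent $\frac12$. In another, $\mu=\frac12$ but $\lambda=\frac14$.

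## 1. Introduction

Let $\mathcal F$ be a compact subset of a real Banach space $X$. The greedy algorithm starts from $V_0=\{0\}$. Given $V_n$, it picks an element $f_n\in\mathcal F$ farthest from $V_n$ and puts $V_{n+1}=\operatorname{span}\{f_0,\dots,f_n\}$. Its error is

$$\sigma_n(\mathcal F)=\max_{f\in\mathcal F}\operatorname{dist}(f,V_n).$$

The algorithm comes from the reduced basis method [11]. Its benchmark is the Kolmogorov width

$$d_n(\mathcal F)=\inf_{\dim V\le n}\ \max_{f\in\mathcal F}\operatorname{dist}(f,V).$$

We write $\bar d_n(\mathcal F)$ for the same infimum over subspaces spanned by at most $n$ elements of $\mathcal F$. Thus $d_n\le\bar d_n\le\sigma_n$.

Define the *loss* $\lambda(X)$ as the infimum of all $\lambda\ge0$ such that

$$d_n(\mathcal F)=O(n^{-\alpha})\quad\Longrightarrow\quad\sigma_n(\mathcal F)=O(n^{\lambda-\alpha})$$

for every $\alpha>0$, every compact $\mathcal F\subset X$ and every realisation of the algorithm.

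Binev et al. [3] showed that a Hilbert space has loss $0$. DeVore, Petrova and Wojtaszczyk [4] showed that the loss never exceeds $\frac12$. Wojtaszczyk [18] connected these results through the numbers

$$\gamma_n(X)=\sup\{d(V,\ell_2^{\dim V}):V\subset X,\ \dim V\le n\},$$

where $d$ is the Banach–Mazur distance. Put $\mu(X)=\inf\{\mu:\gamma_n(X)=O(n^\mu)\}$. His Theorem 2.3, in the form given by Nguyen [14, Theorem 3.2], implies $\lambda(X)\le\mu(X)$.

Let $p_X$ be the supremum of the types of $X$ and $q_X$ the infimum of its cotypes. Put

$$a(X)=\frac1{p_X}-\frac12,\qquad b(X)=\frac12-\frac1{q_X}.$$

One always has $\gamma_n(X)\le\sqrt n$, and type $p$ with cotype $q$ gives $\gamma_n(X)\le Cn^{1/p-1/q}$, see [17]. So the known estimates are

$$\lambda(X)\le\mu(X)\le\min\big(\tfrac12,\ a(X)+b(X)\big).\tag{1}$$

Matching examples are given in [4,18] for $\ell_q$ with $q>2$. Estimates by entropy numbers appear in [9]. The best choice of $O(n)$ elements of $\mathcal F$, in the worst case over all normed spaces, is studied in [13].

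Our aim is to find how much of (1) is really lost in a given space. First we prove a converse which holds everywhere.

**Corollary 2.4.** *Every infinite dimensional Banach space satisfies $\lambda(X)\ge\max(a(X),b(X))$. In particular $\frac12\mu(X)\le\lambda(X)\le\mu(X)$.*

If $a(X)$ or $b(X)$ equals $\frac12$, this gives $\lambda(X)=\mu(X)=\frac12$. Our main result says that in all other cases there is no further relation between the four exponents.

**Theorem 4.4.** *Let $0\le a,b<\frac12$ and $\max(a,b)\le\lambda\le\mu\le\min(\frac12,a+b)$. There is a separable, infinite dimensional, uniformly convex space $X$ with $a(X)=a$, $b(X)=b$, $\lambda(X)=\lambda$ and $\mu(X)=\mu$.*

Take for instance $a=b=\frac14$ and $\mu=\frac12$. The choice $\lambda=\frac12$ gives a uniformly convex space with the same loss as $\ell_\infty$. The choice $\lambda=\frac14$ gives a space in which the algorithm beats the estimate of [18] by a power of $n$. So type, cotype and $\mu$ together determine the loss up to a factor of two, and no better.

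These results concern exponents, and $\lambda(X)$ is a worst case over all $\alpha$. We do not find the optimal rate for each fixed $\alpha$, even in $L_p$ with $p<2$; see Remark 2.6.

We use standard Banach space notation [1]. The Euclidean norm is $|\cdot|$, the unit vectors are $e_i$, and $1/p+1/p'=1$. A vector is *$k$-sparse* if it has at most $k$ non-zero coordinates. The singular values of a matrix are $s_1\ge s_2\ge\dots$, continued by zeros, and $\|A\|=s_1(A)$. Constants $C,c>0$ may change from line to line, but do not depend on dimensions.

## 2. Lower estimates in every Banach space

We begin with the usual restricted isometry estimate, cf. [7, Chap. 9].

**Lemma 2.1.** *For $n\ge2$ and $1\le m\le n$ there is an $m\times n$ matrix $A$ with columns of length one such that $E=I-A^TA$ satisfies*

$$|\langle Ex,w\rangle|\le C\Big(\sqrt{\frac{k\log n}m}+\frac{k\log n}m\Big)|x||w|\tag{2}$$

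*for all $k\le n$ and all $k$-sparse $x,w$. The entries of $E$ are at most $C\sqrt{\log n/m}$ in modulus.*

**Proof.** Take independent symmetric entries $\pm m^{-1/2}$. For fixed unit vectors, Bernstein's inequality gives

$$\mathbb P(|\langle Ex,w\rangle|>t)\le2\exp(-cm\min(t,t^2)).$$

Up to a factor $2$, it suffices to test $x,w$ in $\frac14$-nets of the spheres of the $k$-dimensional coordinate subspaces. There are at most $(9n)^{2k}$ such pairs, so a union bound gives (2). The last claim follows from the case $k=1$ and $|E_{li}|\le1$. □

The next lemma turns finite examples into one compact set.

**Lemma 2.2.** *Let $\alpha>0$. Let $Y_n\subset X$, $n=2,4,8,\dots$, be finite dimensional subspaces forming a Schauder decomposition of their closed span. Suppose that $Y_n$ contains a set $\mathcal F_n=\{f_1^n,\dots,f_n^n\}$ with*

$$\Big\|\sum_ic_if_i^n\Big\|\ge\max_i|c_i|,\qquad d_k(\mathcal F_n)\le K_n(k+1)^{-\alpha}\quad(0\le k<n).\tag{3}$$

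*Then there is a compact $\mathcal F\subset X$ with $d_k(\mathcal F)=O(k^{-\alpha})$ and*

$$\bar d_{n-1}(\mathcal F)\ge cK_n^{-1}(\log n)^{-2\alpha},\qquad n=2,4,8,\dots$$

**Proof.** For $n=2^J$ put $t_n=K_n^{-1}J^{-2\alpha}$, and let $\mathcal F=\{0\}\cup\bigcup_nt_n\mathcal F_n$. Elements of $t_n\mathcal F_n$ have norm at most $J^{-2\alpha}$, so $\mathcal F$ is compact.

The second inequality in (3) is trivial for $k\ge n$. Assign $k_J=\lfloor k/(2J^2)\rfloor$ dimensions to the $J$-th block. Since $\sum_Jk_J\le k$,

$$d_k(\mathcal F)\le\sup_JJ^{-2\alpha}(k_J+1)^{-\alpha}\le(2/k)^\alpha.$$

Any $n-1$ elements of $\mathcal F$ omit some $t_nf_i^n$. The projections onto the $Y_n$ are uniformly bounded. Applying the one onto $Y_n$ and using (3), we see that the omitted element has distance at least $ct_n$ from the span of the chosen ones. □

**Theorem 2.3.** *Let $X$ be infinite dimensional, let $\alpha\ge\frac12$, and put*

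$$\nu=\max\Big(\frac{2\alpha}{2\alpha+1}\,a(X),\ b(X)\Big).$$

*There is a compact $\mathcal F\subset X$ with $d_n(\mathcal F)=O(n^{-\alpha})$ and*

$$\sigma_n(\mathcal F)\ge\bar d_n(\mathcal F)\ge cn^{\nu-\alpha}(\log n)^{-2\alpha-1},\qquad n\ge2.$$

**Proof.** Write $p=p_X$ and $q=q_X$. Subspaces of finite codimension have the same indices. By the Maurey–Pisier theorem [12], $\ell_p$ and $\ell_q$ are finitely representable in each of them.

Consider a sequence of finite dimensional spaces which embed uniformly into $\ell_p$, or into $\ell_q$. Mazur's construction of basic sequences places uniformly isomorphic copies of them in $X$ as a Schauder decomposition. So it suffices to obtain (3) in such spaces with

$$K_n=Cn^{\alpha-\nu}\sqrt{\log n}.$$

Lemma 2.2 and the monotonicity of $\bar d_n$ then finish the proof.

Suppose first that $\nu=b(X)$. As in [4,18], take the vectors $e_i\in\ell_q^n$. For $1\le m<n$, Lemma 2.1 gives

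$$d_m(\{e_i\})\le\max_i\|Ee_i\|_q\le Cn^{-\nu}\sqrt{\log n}\,(n/m)^{1/2}.$$

Since $d_0=1$ and $\alpha\ge\frac12$, this yields (3).

Now suppose that $\nu=\frac{2\alpha}{2\alpha+1}a(X)$. Apply Lemma 2.1 with $m=\lceil n^{1-\nu/\alpha}\rceil$. The rows of $E$ have $\ell_{p'}$-norm at most

$$Cn^{1/p'}\sqrt{\log n/m}\le Cn^{-\nu}\sqrt{\log n}=:\varepsilon.$$

The spaces $\ell_p^n\oplus_1\ell_2^m$ embed uniformly into $\ell_p$ by Dvoretzky's theorem. Put $f_i=(\varepsilon e_i,Ae_i)$. (A similar configuration is used for column subset selection in [16].) For $x\in\mathbb R^n$ and every $l$,

$$|x_l|\le|(Ex)_l|+|\langle Ax,Ae_l\rangle|\le\varepsilon\|x\|_p+|Ax|=\Big\|\sum_ix_if_i\Big\|.$$

Moreover $d_k(\{f_i\})\le1+\varepsilon$ for $k<m$, and $d_k(\{f_i\})\le\varepsilon$ for $k\ge m$. As $m^\alpha\le Cn^{\alpha-\nu}$, we again get (3). □

Letting $\alpha\to\infty$ and using (1), we obtain

**Corollary 2.4.** *Every infinite dimensional Banach space satisfies $\lambda(X)\ge\max(a(X),b(X))$. In particular $\frac12\mu(X)\le\lambda(X)\le\mu(X)$.*

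**Corollary 2.5.** *Let $X$ be infinite dimensional.*

1. *$\lambda(X)=0$ if and only if $p_X=q_X=2$.*
2. *If $X$ is isomorphic to a Banach lattice, then $\lambda(X)=\max(a(X),b(X))$. In particular $\lambda(L_p)=|\frac1p-\frac12|$ for all $1\le p\le\infty$.*

**Proof.** The first claim follows from Corollary 2.4 and (1). For the second we may assume $\max(a(X),b(X))<\frac12$. Take $p>1$ with $\frac1p-\frac12>\max(a(X),b(X))$. The lattice is $p$-convex and $p'$-concave [10, §1.f]. Such lattices satisfy $\gamma_n\le Cn^{1/p-1/2}$, see [15,17]. Now apply (1). □

**Remark 2.6.** For $L_p$ with $p<2$ and a fixed $\alpha>\frac12$, the exponent lost lies between $\frac{2\alpha}{2\alpha+1}(\frac1p-\frac12)$ and $\frac1p-\frac12$. We do not determine it.

## 3. Spaces with the largest loss

From here until the proof of Theorem 4.4, we fix $a,b>0$ with $\beta:=a+b\le\frac12$. Put

$$\theta=\frac b\beta,\qquad\frac1r=\frac12+\beta,\qquad\frac1p=\frac12+a,\qquad\frac1q=\frac12-b.$$

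Constants may depend on $a$ and $b$.

**Admissible matrices.** Call an $N\times N$ matrix $M$, $N\ge2$, *admissible* if

$$|\langle Mx,w\rangle|\le\|x\|_r|w|+|x|\|w\|_r\qquad(x,w\in\mathbb R^N).\tag{4}$$

Order the coordinates of $x$ by decreasing modulus. Let $x_{<k}$ be the part of $x$ carried by the first $k-1$ of them, and let $x_{[k]}=x_{<2k}-x_{<k}$. Then

$$|x_{[k]}|\le k^{-\beta}\|x\|_r.\tag{5}$$

If $k_0$ is a power of two, telescoping gives

$$\langle Mx,w\rangle-\langle Mx_{<k_0},w_{<k_0}\rangle=\sum_k\big(\langle Mx_{[k]},w_{<2k}\rangle+\langle Mx_{<k},w_{[k]}\rangle\big),\tag{6}$$

where $k$ runs over the powers of two in $[k_0,N]$. Taking $k_0=1$ and using (5), we get

**Lemma 3.1.** *If $|\langle Mx,w\rangle|\le Dk^\beta|x||w|$ for all $k\le N$ and all $k$-sparse $x,w$, then $M/(CD\log N)$ is admissible.*

**The space of a matrix.** Given an admissible $M$, consider two norms on $\mathbb R^N\times\mathbb R^N$:

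$$\|(x,z)\|_{(0)}^2=\|x\|_r^2+|z|^2,\qquad\|(x,z)\|_{(1)}^2=|x|^2+\|z+Mx\|_{r'}^2.$$

Let $X_M$ be the real interpolation space $(\cdot,\cdot)_{\theta,2}$ of this couple. We use the equivalence of the $K$- and $J$-methods and the duality theorem [2, Chap. 3]. Their constants depend only on $\theta$. We shall see that $X_M$ is a twisted sum, in the sense of [6,8], of two Lorentz spaces.

**Proposition 3.2.** *Let all matrices below be admissible.*

1. *The vectors $v_i=(e_i,0)$ and the functionals $g_l(x,z)=(z+Mx)_l$ have norms at most $C$ in $X_M$ and $X_M^*$. They satisfy $g_l(v_i)=M_{li}$.*
2. *Let $X$ be a quotient of an $\ell_2$-sum of spaces $X_M$. Then $X$ is superreflexive, $a(X)\le a$ and $b(X)\le b$.*

**Proof.** By (4), the rows and columns of $M$ have $\ell_{r'}$-norm at most $2$. So $v_i$ and $g_l$ are bounded by $\sqrt5$ for both norms of the couple. The first claim follows by interpolation.

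By (4) and the Hahn–Banach theorem, for each $x$ we can write $Mx=y_0+y_1$ with $|y_0|\le\|x\|_r$ and $\|y_1\|_{r'}\le|x|$. The vector $\tilde x=(x,-y_0)$ satisfies

$$\|\tilde x\|_{(0)}\le2\|x\|_r,\qquad\|\tilde x\|_{(1)}\le2|x|.\tag{7}$$

The map $(x,z)\mapsto x$ is bounded from $X_M$ to $(\ell_r^N,\ell_2^N)_{\theta,2}=\ell_{p,2}^N$. Lift each term of a $J$-decomposition of $x$ by (7). This shows that every $x$ has a preimage of norm at most $C\|x\|_{p,2}$.

Next suppose $(0,z)=w_0+w_1$, and let $x$ be the first component of $w_0$. Then $\|x\|_r\le\|w_0\|_{(0)}$ and $|x|\le\|w_1\|_{(1)}$. The vectors $w_0-\tilde x$ and $w_1+\tilde x$ have first component zero, and by (7) their respective norms have grown at most three times. So the $K$-functional of $(0,z)$ is equivalent to that of $z$ in $(\ell_2^N,\ell_{r'}^N)$. The kernel of our map is therefore uniformly isomorphic to $\ell_{q,2}^N$.

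Consequently an $\ell_2$-sum $U$ of spaces $X_M$ has a subspace $U_0$ which embeds into $\ell_2(\ell_{q,2})$, while $U/U_0$ embeds into $\ell_2(\ell_{p,2})$. For $1<t<\infty$ we have $\ell_{t,2}=(\ell_{t_0},\ell_{t_1})_{\vartheta,2}$ with $t_0,t_1$ as close to $t$ as we wish. Hence $\ell_2(\ell_{t,2})$ is superreflexive and has every type below $\min(t,2)$. Its dual is $\ell_2(\ell_{t',2})$.

Enflo, Lindenstrauss and Pisier [6] proved that $U$ is superreflexive when $U_0$ and $U/U_0$ are. Their estimate for type constants gives $a(U)=\max(a(U_0),a(U/U_0))$. Applying this to $U$ and to $U^*$, we get $a(U)\le a$ and $a(U^*)\le b$.

A quotient $X$ of $U$ is thus superreflexive, with $a(X)\le a$ and $b(X)\le a(X^*)\le b$. □

**Theorem 3.3.** *There is a separable superreflexive space $Y'$ with $a(Y')\le a$, $b(Y')\le b$ and $\lambda(Y')=\mu(Y')=\beta$. For every $\alpha\ge1$ it contains a compact set $\mathcal F$ with $d_n(\mathcal F)=O(n^{-\alpha})$ and*

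$$\bar d_n(\mathcal F)\ge cn^{\beta-\alpha}(\log n)^{-2\alpha-3},\qquad n\ge2.$$

**Proof.** Fix $n=2^J$. Put $E_0=I$. For $1\le u<J$ let $E_u$ be given by Lemma 2.1 with $m=2^u-1$. Then $I-E_u$ has rank less than $2^u$.

The bracket in (2) is at most $Cm^{-1}\sqrt{kn}\log n$, and $\sqrt{kn}\le n^{1-\beta}k^\beta$. By Lemma 3.1 the matrices

$$M_u=E_u/\varepsilon_u,\qquad\varepsilon_u=C2^{-u}n^{1-\beta}\log^2n,$$

are admissible.

The functionals of Proposition 3.2 define a surjection from each $X_{M_u}$ onto $\ell_\infty^n$. Their sum maps $(\bigoplus_uX_{M_u})_2$ onto $\ell_\infty^n$ with norm at most $C\sqrt J$. Let $Y_n$ be $\mathbb R^n$ with the resulting quotient norm. Then

$$\|y\|_\infty\le C\sqrt J\,\|y\|_{Y_n},\qquad\|E_ue_i\|_{Y_n}\le C\varepsilon_u.$$

So the vectors $f_i=C\sqrt J\,e_i$ satisfy the first inequality in (3).

Given $0\le k<n$, choose $u<J$ with $2^u\le k+1\le2^{u+1}$. Approximating from the range of $I-E_u$ gives

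$$d_k(\{f_i\})\le C\sqrt J\,\varepsilon_u\le Cn^{-\beta}\log^3n\cdot\frac n{k+1}.$$

Thus (3) holds for every $\alpha\ge1$ with $K_n=Cn^{\alpha-\beta}\log^3n$.

Put $Y'=(\bigoplus_nY_n)_2$. Lemma 2.2 provides $\mathcal F$ and shows $\lambda(Y')\ge\beta$. Proposition 3.2 and (1) give the remaining claims. □

## 4. Spaces with the smallest loss

We now apply the same construction to a Gaussian matrix. The exponent $\mu$ is again $\beta$. We claim no novelty for this value of $\mu$ by itself, cf. [17, §27]. The point is that the greedy algorithm does not suffer from it.

As in [3,4], the algorithm produces a triangular matrix with the errors on its diagonal. We shall show that the only large part of this matrix is a sparse compression of the Gaussian matrix. Such a compression cannot be close to triangular while its diagonal blocks are large.

**Sparse compressions.**

**Lemma 4.1.** *For every large $N$ there is an $N\times N$ matrix $G$ with the following property. Let $n\le N^2$, $k\le N$ and $j\ge1$. Let $R,S$ be $N\times n$ matrices whose columns are $k$-sparse and have length at most one. Then*

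$$s_{3j-2}(S^TGR)\le12\,s_j(R)s_j(S)\sqrt{n(n+k)\log N/j}+1.\tag{8}$$

*If moreover $j^2\ge12nk\log N$, then*

$$s_j(S^TGR)\ge\tfrac12\sqrt j\,s_{16j}(R)s_{16j}(S)-1.\tag{9}$$

**Proof.** Let $G$ have independent standard Gaussian entries, and first fix $R,S$. By the singular value decomposition, $S^TGR$ has the same singular values as $D_SG'D_R$. Here $G'$ is a standard Gaussian matrix of order $\min(n,N)$, and $D_R,D_S$ are the diagonal matrices of singular values. Hence

$$s_{3j-2}(S^TGR)\le s_j(R)s_j(S)s_j(G')\le s_j(R)s_j(S)\|G'\|_{HS}/\sqrt j.$$

By Gaussian concentration, $\|G'\|_{HS}\le n+7\sqrt{nk\log N}$ outside an event of probability at most $N^{-24nk}$. This gives (8) without the term $1$.

For (9) we may assume $16j\le\min(n,N)$. Let $G''$ be the upper left corner of $G'$ of order $16j$. Then

$$s_j(S^TGR)\ge s_{16j}(R)s_{16j}(S)s_j(G'').$$

Let $F$ be the Hilbert–Schmidt distance from $G''$ to the matrices of rank less than $j$. It is a $1$-Lipschitz function of $G''$, and

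$$\mathbb EF\ge\mathbb E\|G''\|_{HS}-\sqrt j\,\mathbb E\|G''\|\ge16j\sqrt{2/\pi}-8j\ge4j.$$

So $F\ge2j$ outside an event of probability at most $e^{-2j^2}$. Since $F\le4\sqrt j\,s_j(G'')$, we get (9) without the term $-1$. The failure probabilities for the permitted $j$ add up to at most $2N^{-24nk}$.

For given $n,k$ there are at most $N^{14nk}$ pairs $R,S$ with entries in $N^{-5}\mathbb Z$. Thus, with probability tending to one, both estimates hold for all such pairs and all $n,k,j$, and also $\|G\|\le N$.

For general $R,S$, round the entries towards zero to this grid. The matrices have norm at most $N$ and move by at most $N^{-7/2}$. Each side of (8) and (9) therefore changes by $o(1)$, uniformly. □

For such $G$ put

$$\eta=\eta(N)=e^{-\sqrt{\log N}},\qquad M=\eta N^{\beta-1/2}G.$$

By (8) with $n=j=1$, all $k$-sparse unit vectors satisfy $|\langle Mx,w\rangle|\le C\eta k^\beta\sqrt{\log N}$. By Lemma 3.1, for large $N$,

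$$\eta^{-1/2}M\ \text{is admissible.}\tag{10}$$

In particular $M$ is admissible.

**Matrices arising in $X_M$.** An *$X$-matrix of order $n$* is a matrix $[g_l(v_i)]_{l,i=1}^n$, with $v_i$ in the unit ball of $X$ and $g_l$ in the unit ball of $X^*$.

For an $n\times n$ matrix $E$, let $h(E)$ be the infimum of $\max_i|x_i|\max_l|y_l|$ over all representations $E_{li}=\langle x_i,y_l\rangle$ in a Hilbert space. This is a norm, and every $X$-matrix satisfies $h(E)\le\gamma_n(X)$. The trace norm of $E$ is at most $nh(E)$. We shall use

$$h(E)\le\sqrt n\max_{l,i}|E_{li}|,\qquad s_j(E)\le\frac nj\,h(E).\tag{11}$$

Taking orthogonal sums, we also have

$$h\Big(\Big[\sum_u\xi_{iu}\zeta_{lu}E^u_{li}\Big]\Big)\le\sup_uh(E^u)\quad\text{if }\sum_u\xi_{iu}^2\le1,\ \sum_u\zeta_{lu}^2\le1\text{ for all }i,l.\tag{12}$$

By Proposition 3.2, $M/C$ is an $X_M$-matrix. Use (9) with $R=S=I$ and $j=\lfloor N/16\rfloor$, and then (11). This gives

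$$\gamma_N(X_M)\ge c\,h(M)\ge c\,\eta N^\beta.\tag{13}$$

**Lemma 4.2.** *Let $\kappa=\max(a,b)$, and let $E$ be an $X_M$-matrix of order $n$.*

1. *If $n\le1/\eta$, then $h(E)\le Cn^\kappa$.*
2. *Let $0<\delta<\frac14$ and $n\ge n_0(\delta)$. If $n>1/\eta$ and $n^{1-\delta}\le N$, then*

$$E=c_0S^TGR+W+L,$$

*where $0<c_0\le C$ and*

$$\|W\|\le Cn^{\kappa+3\delta}\log^6n,\qquad\operatorname{rank}L\le Cn^{1-\delta}\log^6n.$$

*The columns of $R$ and $S$ have length at most one and are $Cn^{1-2\delta}\log^2n$-sparse.*

**Proof.** The $J$-method, applied in $X_M$ and in its dual, gives

$$v_i=\sum_u\xi_{iu}v_i^u,\qquad g_l=\sum_{u'}\zeta_{lu'}g_l^{u'},\qquad\sum_u\xi_{iu}^2+\sum_{u'}\zeta_{lu'}^2\le C,$$

where

$$\|v_i^u\|_{(0)}\le2^{\theta u},\quad\|v_i^u\|_{(1)}\le2^{(\theta-1)u},\quad\|g_l^{u'}\|_{(0)}^*\le2^{-\theta u'},\quad\|g_l^{u'}\|_{(1)}^*\le2^{(1-\theta)u'}.$$

Since $\|M\|\le2\sqrt N$, the ratio of the two norms lies in $[1/N,N]$ for large $N$. Merging the geometric tails into the end terms, we may assume $|u|,|u'|\le\lceil\log_2N\rceil$.

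Write $v_i^u=(x_i^u,z_i^u)$ and $g_l^{u'}(x,z)=\langle x,y_l^{u'}\rangle+\langle z+Mx,w_l^{u'}\rangle$. The definition of the norms gives

$$\begin{aligned}\|x_i^u\|_r,\ |z_i^u|&\le2^{\theta u},&|x_i^u|&\le2^{(\theta-1)u},\\ \|w_l^{u'}\|_r,\ |y_l^{u'}|&\le2^{(1-\theta)u'},&|w_l^{u'}|&\le2^{-\theta u'}.\end{aligned}\tag{14}$$

Let $E^{uu'}=[g_l^{u'}(v_i^u)]$. Put $d=u-u'$, $P_d=2^{\theta d}$ and $Q_d=2^{(\theta-1)d}$. We estimate $E^{uu'}$ in two ways.

First, the spaces of the couple embed isometrically into $\ell_r\oplus_2\ell_2$ and $\ell_2\oplus_2\ell_{r'}$. Both have $\gamma_n\le n^\beta$ by Lewis' theorem [17], so

$$h(E^{uu'})\le n^\beta\min(P_d,Q_d).\tag{15}$$

Second,

$$E^{uu'}=[\langle z_i^u,w_l^{u'}\rangle]+[\langle x_i^u,y_l^{u'}\rangle]+[\langle Mx_i^u,w_l^{u'}\rangle].\tag{16}$$

By (14), the first two matrices have $h$-norm at most $P_d$ and $Q_d$ respectively.

Call $d$ *near* if $2^{|d|}\le n^\beta$, and *far* otherwise. Since $\theta\beta=b$ and $(1-\theta)\beta=a$, summing geometric series gives

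$$\sum_{d\text{ near}}(P_d+Q_d)+\sum_{d\text{ far}}n^\beta\min(P_d,Q_d)\le Cn^\kappa.\tag{17}$$

*Proof of 1.* By (10), (11) and (14), the third matrix in (16) has $h$-norm at most $\sqrt{n\eta}\,(P_d+Q_d)\le P_d+Q_d$. Use (16) for near $d$ and (15) for far $d$. For each fixed $d$, sum over $u$ by means of (12). Then sum over $d$ by means of (17).

*Proof of 2.* Now $\log N\le\log^2n$ and $n\le N^2$. Absorb the coefficients $\xi,\zeta$ into the vectors, which changes the bounds only by constants. Put $j_0=\lceil n^{1-\delta}\rceil$, and let $k_0$ be the largest power of two not exceeding $n^{1-2\delta}$. Call a matrix *negligible* if its $3j_0$-th singular value is at most $Cn^{\kappa+3\delta}$. By (11), a matrix with $h\le Cn^\kappa$ is negligible.

A matrix with $n$ columns of length at most one has $s_{j_0}\le\sqrt{n/j_0}$. For $k_0\le k\le N$ we have $n+k\le3n^{2\delta}k$ and $N^{\beta-1/2}\sqrt k\le k^\beta$. So for large $n$, (8) shows that any $k$-sparse vectors $x_i,w_l$ satisfy

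$$s_{3j_0}\big([\langle Mx_i,w_l\rangle]\big)\le n^{3\delta}k^\beta\max_i|x_i|\max_l|w_l|.\tag{18}$$

The case $k>N$ follows from the case $k=N$.

Put $\hat E^{uu'}=[\langle M(x_i^u)_{<k_0},(w_l^{u'})_{<k_0}\rangle]$. We claim that $E^{uu'}-\hat E^{uu'}$ is a sum of $O(\log N)$ negligible matrices.

Let $d$ be near. The first two matrices in (16) are negligible. Expand the difference between the third one and $\hat E^{uu'}$ by (6). By (5), (14) and (18), each resulting matrix has $s_{3j_0}\le Cn^{3\delta}(P_d+Q_d)$. It is negligible by (17).

Let $d$ be far. Then $E^{uu'}$ is negligible by (15) and (17). Since $|\cdot|\le\|\cdot\|_r$, (14) gives

$$\max_i|x_i^u|\max_l|w_l^{u'}|\le C\min(P_d,Q_d).$$

Hence $\hat E^{uu'}$ is negligible too, by (17) and by (18) with $k=k_0\le n$. The claim is proved.

Thus $E-\sum_{u,u'}\hat E^{uu'}$ is a sum of $O(\log^6n)$ negligible matrices, so it has the form $W+L$. Finally,

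$$\sum_{u,u'}\hat E^{uu'}=\Big[\Big\langle M\sum_u(x_i^u)_{<k_0},\ \sum_{u'}(w_l^{u'})_{<k_0}\Big\rangle\Big].$$

Both inner sums are $Ck_0\log N$-sparse. They have bounded length, because $|x_i^u|\le C\min(2^{\theta u},2^{(\theta-1)u})$, and similarly for $w_l^{u'}$. Normalising them gives $c_0S^TGR$. □

**The upper estimate.** Choose large integers $N_1<N_2<\dots$ with $1/\eta(N_{t+1})\ge N_t^2$. Let $M_t$ be the corresponding matrices and put

$$Y=\Big(\bigoplus_tX_{M_t}\Big)_2.$$

**Theorem 4.3.** *The space $Y$ is separable and superreflexive, with $a(Y)\le a$, $b(Y)\le b$ and $\mu(Y)=a+b$. If $Z$ is any Banach space and $X$ is isomorphic to $Y\oplus Z$, then*

$$\lambda(X)\le\max(a,b,\mu(Z)).$$

**Proof.** The claims about $Y$ follow from Proposition 3.2, (1) and (13). Put $\kappa'=\max(a,b,\mu(Z))$. Fix $0<\delta<\frac14$ and an integer $T\ge2$. Throughout, $n$ is large, and

$$j=\lceil n^{1-\delta/2}\rceil,\qquad\omega=n^{\kappa'+4\delta}.$$

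*Step 1: the form of $X$-matrices.* Up to a bounded factor, an $X$-matrix of order $n$ is a $(Y\oplus_2Z)$-matrix. Split it according to the summands.

- The summands with $N_t<n^{1-\delta}$ contribute a matrix of rank at most $Cn^{1-\delta}$.
- The summands with $1/\eta(N_t)\ge n$, together with $Z$, contribute a matrix with $h\le Cn^{\kappa'+\delta}$. This follows from Lemma 4.2(1) and (12). By (11), its $\lceil n^{1-\delta}\rceil$-th singular value is at most $Cn^{\kappa'+2\delta}$.
- Any other summand satisfies $1/\eta(N_t)<n\le N_t^2$. There is at most one, and Lemma 4.2(2) applies to it.

So every $X$-matrix, even after adding a matrix of rank $O(n^{1-\delta})$, has the form

$$H+W+L,\qquad\|W\|\le\omega,\quad\operatorname{rank}L<j.\tag{19}$$

Here either $H=0$, or $H=c_0S^TGR$ as in Lemma 4.2(2).

*Step 2: the greedy matrix.* Let $\mathcal F$ lie in the unit ball of $X$, with $d_m(\mathcal F)<C_1m^{-\alpha}$ for $m\ge1$. We may assume $\sigma_n>0$. Choose functionals $g_l$ of norm one which vanish on $V_l$ and satisfy $g_l(f_l)=\sigma_l$. With $m=\lceil n^{1-\delta}\rceil$, put

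$$B=C_1^{-1}m^\alpha\,[g_l(f_i)]_{l,i=0}^{n-1},\qquad D=C_1^{-1}m^\alpha\sigma_n.$$

Then $B_{li}=0$ for $i<l$, the diagonal entries are at least $D$, and $\|B\|\le n^{\alpha+2}$. The vectors $C_1^{-1}m^\alpha f_i$ lie within distance one of a fixed $m$-dimensional subspace. Hence $B$ has the form (19).

We shall prove that

$$D\le n^{\kappa'+5\delta+(\alpha+2)/T}.\tag{20}$$

For this we may assume $D\ge n^{\kappa'+5\delta}$.

*Step 3: the diagonal blocks.* Take consecutive disjoint intervals of indices $I_1,\dots,I_T$, each of length $n'=\lfloor n/T\rfloor$. Write $B_{t't}$ for the block with rows $I_{t'}$ and columns $I_t$, and likewise for $H$. As $B_{tt}$ is triangular,

$$D^{n'}\le|\det B_{tt}|\le n^{49j(\alpha+2)}\,s_{49j}(B_{tt})^{n'-49j}.$$

Since $D\ge1$ and $j\log n=o(n')$, we get $s_{49j}(B_{tt})\ge D/2$. By (19),

$$s_{48j}(H_{tt})\ge D/2-\omega\ge D/3.$$

In particular $H\ne0$, so $H=c_0S^TGR$.

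Let $\rho_t$ and $\tau_t$ be the $16j$-th singular values of the submatrices of $R$ and $S$ with columns in $I_t$. Apply (8) to these submatrices, with $16j$ in place of $j$. Since $\log N\le\log^2n$ and $n/j\le n^{\delta/2}$, we obtain

$$c_0\sqrt j\,\rho_t\tau_t\ge Dn^{-3\delta/4},\qquad t=1,\dots,T.\tag{21}$$

*Step 4: the other blocks.* The columns of $R,S$ are $k$-sparse with $k\le Cn^{1-2\delta}\log^2n$. So $j^2\ge12nk\log N$, and (9) applies. Together with (19), it gives for all $t,t'$

$$c_0\sqrt j\,\rho_t\tau_{t'}\le2s_j(H_{t't})+2c_0\le2\|B_{t't}\|+3\omega.$$

For $t'=t+1$ the block $B_{t't}$ vanishes, and the right side is $3\omega$. For $(t,t')=(T,1)$ the right side is at most $3\omega n^{\alpha+2}$.

Multiply these $T$ inequalities. Each $\rho_t$ and each $\tau_t$ occurs exactly once, so (21) yields

$$\big(Dn^{-3\delta/4}\big)^T\le\prod_{t=1}^Tc_0\sqrt j\,\rho_t\tau_t\le(3\omega)^Tn^{\alpha+2}.$$

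This proves (20). Consequently

$$\sigma_n\le C_1n^{-\alpha(1-\delta)+\kappa'+5\delta+(\alpha+2)/T}$$

for all large $n$. Since $\delta$ and $T$ were arbitrary, $\lambda(X)\le\kappa'$. □

We can now combine the two constructions.

**Theorem 4.4.** *Let $0\le a,b<\frac12$ and $\max(a,b)\le\lambda\le\mu\le\min(\frac12,a+b)$. There is a separable, infinite dimensional, uniformly convex space $X$ with $a(X)=a$, $b(X)=b$, $\lambda(X)=\lambda$ and $\mu(X)=\mu$.*

**Proof.** Let $\frac1p=\frac12+a$ and $\frac1q=\frac12-b$. If $\min(a,b)=0$, then $\lambda=\mu=\max(a,b)$. In that case $X=\ell_p\oplus_2\ell_q$ works, by Corollary 2.4 and (1).

Otherwise, let $Y$ be the space of Theorem 4.3 for the pair $\frac\mu{a+b}(a,b)$. Let $Y'$ be the space of Theorem 3.3 for the pair $\frac\lambda{a+b}(a,b)$. Put

$$Z=Y'\oplus\ell_p\oplus\ell_q,\qquad X=Y\oplus Z.$$

The space $X$ is superreflexive. We give it an equivalent uniformly convex norm [5].

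The exponents $a(\cdot)$, $b(\cdot)$ and $\mu(\cdot)$ are isomorphic invariants. On a finite direct sum, each is the maximum of its values on the summands. Hence $a(X)=a$, $b(X)=b$, $\mu(Z)=\lambda$ and $\mu(X)=\mu$.

Theorem 4.3 gives $\lambda(X)\le\lambda$. The sets of Theorem 3.3 give $\lambda(X)\ge\lambda$, because their estimates for $d_n$ and $\bar d_n$ remain valid in $X$ up to constants. □
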